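# A Near-Optimal Gaussian Approximation for Integrated Rank-Weighted Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample integrated rank-weighted depth is known to be asymptotically normal for a fixed continuous distribution, provided that almost no hyperplane through the query point bisects it. We show that, for every distribution, point and dimension, the sample depth is within Wasserstein-2 distance $C\log^2(n+1)/n$ of an explicit functional of a Gaussian process. The constant is absolute, and the worst-case rate is optimal up to the logarithmic factor.

## 1. Introduction

A depth function assigns a centrality score to each point, and inference based on depth requires knowing how that score fluctuates from sample to sample. Integrated depths, which go back to Cuevas and Fraiman [6], average a univariate depth over directions. They remain computable when the dimension is large, so one would like a sampling theory that remains valid there too.

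Ramsay, Durocher and Leblanc [13] studied the integrated version of Tukey depth. We write $du$ for the uniform probability measure on $S^{d-1}$ and put $H_{y,u}=\{x: x\cdot u\le y\cdot u\}$.

**Definition 1** (Ramsay, Durocher and Leblanc, 2019, [13])**.**
The *integrated rank-weighted depth* (IRW depth) of $y\in\mathbb R^d$ with respect to $F$ is

$$D_{IRW}(y;F)=2\int_{S^{d-1}}\min\{F(H_{y,u}),F(H_{y,-u})\}\,du. \tag{1}$$

Let $F_n$ be the empirical distribution of $n$ independent observations from $F$. Theorem 3 of [13] states that $\sqrt n\,(D_{IRW}(y;F_n)-D_{IRW}(y;F))$ is asymptotically normal when $F$ is continuous and the set $\{u:F(H_{y,u})=1/2\}$ is null. That theorem gives no rate and keeps $d$, $F$ and $y$ fixed. It also excludes centres of symmetry, for which [13] announces an integrated folded normal limit. Later work [5, 14] provides finite-sample deviation bounds, which control the size of the error but not its distribution.

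In this paper we remove all of these restrictions. We approximate the law of $D_{IRW}(y;F_n)$ by that of a functional of a Gaussian process, with Wasserstein-2 error at most $C\log^2(n+1)/n$. The constant does not depend on $d$, $F$ or $y$, and an error of order $1/n$ is unavoidable in the worst case. The best bound of this generality that we can deduce from existing central limit theorems has order $n^{-3/4}$, up to logarithms.

Section 2 states the approximation and extends it to other integrated depths. It then determines exactly when the limit for a fixed distribution is normal, and compares our bound with earlier ones.

Section 3 treats centres of symmetry in growing dimension. Under a spectral condition and a growth condition, the sample depth of the centre is asymptotically normal, with a new centring and scale.

Section 4 applies the bound to testing, and Section 5 lists open questions. Proofs are collected in Appendix A.

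## 2. Gaussian Approximation of Sample IRW Depth

Write $Fh=\int h\,dF$ and identify sets with their indicators. Let $\mathbb G$ be the $F$-Brownian bridge, that is, the centred Gaussian process with covariance $F(hh')-Fh\,Fh'$. We take the jointly measurable version given by an orthonormal expansion in $L^2(F)$.

**Definition 2.**
Let $F_n^*=F+n^{-1/2}\mathbb G$. The *Gaussian counterpart* of the sample depth is $D_{IRW}(y;F_n^*)$, computed from (1).

For random vectors $Y$ and $Y'$, let $W_2(Y,Y')$ be the infimum of $(\mathrm E|Y-Y'|^2)^{1/2}$ over all couplings of their laws. Our main result is the following.

**Theorem 1.**
There are absolute constants $C,c>0$ with the following properties.

1. (Upper Bound) For all $n,d,m\ge1$, every distribution $F$ on $\mathbb R^d$ and all $y_1,\dots,y_m\in\mathbb R^d$,

$$W_2\Big(\big(D_{IRW}(y_j;F_n)\big)_{j\le m},\ \big(D_{IRW}(y_j;F_n^*)\big)_{j\le m}\Big)\le \frac{Cm\log^2(n+1)}{n}.$$

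2. (Lower Bound) For all $n,d\ge1$ there are $F$ and $y$ such that

$$W_2\big(D_{IRW}(y;F_n),D_{IRW}(y;F_n^*)\big)\ge c/n.$$

No continuity, moment or nondegeneracy condition appears. In particular, the bound covers points that approach a centre of symmetry as $n$ grows, and it covers $d>n$.

### 2.1. Representation as an integral functional

Let $h_{y,u}(x)=\operatorname{sgn}((y-x)\cdot u)$, with $\operatorname{sgn}0=0$. By Fubini's theorem, $F(\partial H_{y,u}\setminus\{y\})=0$ for almost every $u$. Since $2\min(a,b)=a+b-|a-b|$, each $Q\in\{F,F_n,F_n^*\}$ almost surely satisfies

$$D_{IRW}(y;Q)=1+Q\{y\}-\int|Qh_{y,u}|\,du. \tag{2}$$

The upper bound uses only the form of this expression.

**Theorem 2.**
Let $\mu_1,\dots,\mu_m$ be probability measures on a measurable space $I$. For $u\in I$, let $h_u:\mathbb R^d\to\{-1,0,1\}$, and let $\varphi_u:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz. Assume that both families are jointly measurable and that $\varphi_u(0)$ is bounded. Put

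$$\Psi(Q)=\Big(\int\varphi_u(Qh_u)\,\mu_j(du)\Big)_{j\le m}.$$

Then, for every $F$ and $n$, and with $C$ absolute,

$$W_2\big(\Psi(F_n),\Psi(F_n^*)\big)\le \frac{Cm\log^2(n+1)}{n}.$$

Theorem 2 applies to every depth of the form $\int\psi(F(H_{y,u}))\,du$ with $\psi$ concave and Lipschitz, the bound being multiplied by the Lipschitz constant. This includes the integrated dual depth of [6], for which $\psi(p)=4p(1-p)$, continued along its tangents outside $[0,1]$. The measures $\mu_j$ are arbitrary, so the theorem also covers Monte Carlo versions of these depths, conditionally on the sampled directions.

### 2.2. Limit laws for a fixed distribution

Fix $F$ and $y$. Write $g(u)=Fh_{y,u}$, $G(u)=\mathbb Gh_{y,u}$ and $A=\{u:g(u)=0\}$.

**Corollary 1.**
For every $F$ and $y$, the variable $\sqrt n\,(D_{IRW}(y;F_n)-D_{IRW}(y;F))$ converges in $W_2$ to

$$T_\infty=\mathbb G\{y\}-\int_{A^c}\operatorname{sgn}(g(u))\,G(u)\,du-\int_A|G(u)|\,du.$$

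The limit is normal, possibly degenerate, if and only if $A$ is null or $F\{y\}=1$.

For continuous $F$, the set $A$ agrees with $\{u:F(H_{y,u})=1/2\}$ up to a null set. Corollary 1 therefore contains Theorem 3 of [13] and shows that its condition on directions is necessary. The form of $T_\infty$ also follows from the known directional differentiability of the $L^1$ norm, as in [2], and we do not claim it as new.

### 2.3. Comparison to other approximation results

We compare errors for one query point after multiplying the depth by $\sqrt n$. On this scale Theorem 1 gives $n^{-1/2}\log^2 n$. Up to the logarithm, this is the rate for a sum of bounded real variables [16].

One earlier route is to couple the whole empirical process indexed by half-spaces. For the uniform distribution on a cube, this gives $n^{-1/(2d)}$ up to logarithms [15].

Another is to keep $M$ random directions and apply the $W_2$ bounds of Zhai [19] or Eldan, Mikulincer and Zhai [7]. Up to logarithms, the error is then $M^{-1/2}+\sqrt{M/n}$. This does not involve $d$, but it is $n^{-1/4}$ at best.

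In Kolmogorov distance, Giessing and Fan [8] approximate $\ell_p$ norms with errors that depend on the sample size through $n^{-1/6}$. Recent bounds for rectangles with general covariance [4, 11] depend on the number of faces through its logarithm, but an $\ell_1$ ball in $\mathbb R^M$ has $2^M$ faces. The bound of Ling [10] for all convex sets is of order at least $M^{3/2}/\sqrt n$ for a nonsingular covariance. Our argument has no dependence on $M$.

## 3. The Depth of a Centre of Symmetry

Suppose that $F\{y\}=0$ and that $F$ is half-space symmetric about $y$, meaning that $F(H_{y,u})\ge1/2$ for all $u$. Then $g=0$ almost everywhere, so for fixed $F$ the limit in Corollary 1 is never normal. The situation changes when the dimension grows.

For $X\sim F$, let $U=(y-X)/|y-X|$, and let $V=\mathrm E\,UU^\top$ be the spatial sign covariance matrix. Put $\sigma^2=\operatorname{Var}\int|G(u)|\,du$, and write $\|\cdot\|$ for the operator norm.

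**Theorem 3.**
Let $d$, $F$ and $y$ depend on $n$, with $F\{y\}=0$ and $F$ half-space symmetric about $y$. Then $4\pi^{-3}\operatorname{tr}V^2\le\sigma^2\le\operatorname{tr}V^2$. If

$$\frac{\|V\|^2}{\operatorname{tr}V^2}\to0\qquad\text{and}\qquad\frac{n\operatorname{tr}V^2}{\log^4n}\to\infty,$$

then

$$\frac{\sqrt n}{\sigma}\left(D_{IRW}(y;F_n)-1+\sqrt{\frac{2}{\pi n}}\right)\xrightarrow{\mathrm d}\mathcal N(0,1).$$

**Example 1: Spherical Distributions.**
Let $F$ be spherically symmetric about $y$, with no atom there. Then $V=I_d/d$, and Appendix A shows that $\sigma^2\sim4/(\pi^3d)$ as $d\to\infty$. Hence, if $d\to\infty$ and $d=o(n/\log^4n)$,

$$\sqrt{nd}\left(D_{IRW}(y;F_n)-1+\sqrt{\frac2{\pi n}}\right)\xrightarrow{\mathrm d}\mathcal N\Big(0,\frac4{\pi^3}\Big).$$

The fluctuations are smaller than the bias by a factor of order $\sqrt d$, which is why the rate in Theorem 1 matters. The $n^{-1/4}$ bound of Section 2.3 would reach only dimensions below $\sqrt n$.

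## 4. An Application to Testing

Ramsay et al. [13] propose testing whether a sample comes from a known $F$ by computing the sample depth of the deepest point of $F$. For continuous symmetric $F$, Corollary 1 shows that a normal calibration fails. The Gaussian counterpart gives a calibration whose error can be bounded for every $F$. Let

$$T_n=\sqrt n\,(D_{IRW}(y;F_n)-D_{IRW}(y;F)),$$

and define $T_n^*$ in the same way from $F_n^*$.

**Corollary 2.**
Let $\gamma_n=Cn^{-1/2}\log^2(n+1)$. For every $F$, $y$, $t\in\mathbb R$ and $x>0$,

$$\Pr(T_n^*\le t-x)-\frac{\gamma_n^2}{x^2}\le\Pr(T_n\le t)\le\Pr(T_n^*\le t+x)+\frac{\gamma_n^2}{x^2}.$$

If $T_n^*$ has a density bounded by $b$, then $\sup_t|\Pr(T_n\le t)-\Pr(T_n^*\le t)|\le2(b\gamma_n)^{2/3}$.

The first statement is Chebyshev's inequality under an optimal coupling. For the second, take $x=(\gamma_n^2/b)^{1/3}$.

For example, let $t_\alpha$ satisfy $\Pr(T_n^*\le t_\alpha)\le\alpha$, and reject when $T_n\le t_\alpha-\gamma_n^{2/3}$. This test has level at most $\alpha+\gamma_n^{2/3}$ for every null distribution in every dimension.

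## 5. Discussion

The sample IRW depth is approximated by its Gaussian counterpart almost as accurately as a univariate mean is approximated by a normal variable. Three questions remain open here. We do not know whether the factor $\log^2 n$ can be removed. We control the coupling error only in mean square, and higher moments would improve the exponent $2/3$ in Corollary 2. Finally, the factor $m$ is necessary in Theorem 2, as Appendix A shows, but it may be reducible for IRW depth in a fixed dimension.

## Appendix A Proofs

Throughout, $C$ is an absolute constant that may change from line to line, and $\|Y\|_2=(\mathrm E|Y|^2)^{1/2}$. The vectors $Z,Z'$ are standard normal and the $\varepsilon_i$ are independent uniform signs. These are independent of each other and of the data. We use three known facts.

**(F1)** (Second-order Stein identity; see [3].) If $\alpha:\mathbb R^k\to\mathbb R^k$ is bounded and $C^1$ with bounded derivative, then

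$$\mathrm E\big(Z\cdot\alpha(Z)-\operatorname{div}\alpha(Z)\big)^2=\mathrm E|\alpha(Z)|^2+\mathrm E\operatorname{tr}\big((\nabla\alpha(Z))^2\big).$$

**(F2)** ([18, Theorem 1.5].) Let $B_i$ be fixed $k\times k$ matrices with $\|\sum B_iB_i^\top\|\le v$ and $\|\sum B_i^\top B_i\|\le v$. Then $\Pr(\|\sum\varepsilon_iB_i\|\ge t)\le2k e^{-t^2/(2v)}$. By integration and symmetrization,

$$\mathrm E\Big\|\sum\omega_iB_i\Big\|^2\le Cv\log(k+1)$$

whenever the $\omega_i$ are independent and centred with $|\omega_i|\le1$.

**(F3)** ([1, Theorem 8.3.1], with velocity $\mathrm E[R_t\mid Y_t]$.) Let $(Y_t)_{0\le t\le1}$ be an $L^2$-continuous family of random vectors in $\mathbb R^m$, and let $(R_t)$ be jointly measurable. Suppose that $\frac{d}{dt}\mathrm Ef(Y_t)=\mathrm E[\nabla f(Y_t)\cdot R_t]$ on $(0,1)$ for all $f\in C_c^\infty(\mathbb R^m)$. Then $W_2(Y_0,Y_1)\le\int_0^1\|R_t\|_2\,dt$.

Bounding $W_2$ by interpolation and Stein kernels follows Ledoux, Nourdin and Peccati [9]. The use of bounds like (F2) for rank-one sums goes back to Rudelson [17]. The new ingredient is Lemma 1.

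### Proof. Theorem 2

*Step 1: Reduction to finitely many indices.*

Replace each $\mu_j$ by the empirical measure of $M$ independent draws from it. For fixed $n$, this changes $\Psi(F_n)$ and $\Psi(F_n^*)$ by $O(M^{-1/2})$ in $L^2$. Convolving each $\varphi_u$ with a narrow Gaussian density changes it by a uniformly small amount. It therefore suffices to prove a bound independent of $M$ in the following setting.

The index set $J$ is a disjoint union of sets $J_1,\dots,J_m$, each of size $M$. Let $\mathcal C$ be the class of maps $\Phi:\mathbb R^J\to\mathbb R^m$ of the form

$$\Phi_j(z)=\frac1M\sum_{u\in J_j}\phi_u(z_u),$$

where each $\phi_u$ is smooth, convex and 1-Lipschitz, with bounded second derivative. For random vectors in $\mathbb R^J$, define

$$\Delta(Y,Y')=\sup_{\Phi\in\mathcal C}W_2(\Phi(Y),\Phi(Y')).$$

This depends only on the two laws. It satisfies the triangle inequality, and

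$$\Delta(aY,aY')=a\Delta(Y,Y')\quad(a>0),\qquad \Delta(Y,Y')\le M^{-1/2}W_2(Y,Y'). \tag{3}$$

The class $\mathcal C$ is closed under translation of the argument, and $W_2^2$ is jointly convex under mixing. So if $Y_0$ is measurable with respect to a $\sigma$-field $\mathcal F$, and $\Delta_{\mathcal F}$ denotes $\Delta$ between conditional laws, then

$$\Delta(Y_0+Y,Y_0+Y')\le\|\Delta_{\mathcal F}(Y,Y')\|_2. \tag{4}$$

In particular, adding the same independent summand to both arguments does not increase $\Delta$.

Let $\xi_i=(h_u(X_i)-Fh_u)_{u\in J}$ and $S_k=\xi_1+\dots+\xi_k$. In this proof, $G$ and $G'$ are centred Gaussian vectors with the covariance of $\xi_1$, independent of each other and of everything else. Taking $\phi_u(z)=n\varphi_u(Fh_u+z/n)$ shows that it is enough to prove

$$\Delta(S_n,\sqrt n\,G)\le Cm\log^2(n+1). \tag{5}$$

*Step 2: The main estimate.*

Call a vector in $\mathbb R^J$ *admissible* if its entries lie in $\{0,\pm\frac12,\pm1\}$. Let $\Lambda$ be a matrix with admissible columns $\eta_1,\dots,\eta_k$, and denote its rows by $e_u\in\mathbb R^k$, $u\in J$.

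A perturbation $\Omega$ of a Gaussian covariance can be produced by any linear velocity whose symmetric part is proportional to $\Omega$. We choose a block triangular one. Monotonicity will ensure that its antisymmetric part enters the last term of (F1) with a favourable sign.

**Lemma 1.**
There are a linear map $\Omega\mapsto L$ and a seminorm $\varrho$, both defined on diagonal $k\times k$ matrices and depending only on $\Lambda$, such that $L+L^\top=2\Omega$ and the following hold.

1. Let $s_u:\mathbb R\to[-1,1]$ be nondecreasing and $C^1$ with bounded derivative. Define $R\in\mathbb R^m$ by
$$R_j=\frac1M\sum_{u\in J_j}s_u(e_u\cdot Z)\,(e_u\cdot LZ).$$
Then $\|R\|_2\le\varrho(\Omega)$.

2. If the diagonal entries $\omega_i$ of $\Omega$ are independent and centred with $|\omega_i|\le1$, then $\|\varrho(\Omega)\|_2\le Cm\log(k+1)$.

*Proof.* Expectations over $\Omega$ refer to the situation of part 2.

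*Construction of $L$.* Let $B=\Lambda^\top\Lambda/(mM)$. Its diagonal entries are at most 1, so its spectrum lies in $[0,k]$. Let $P_0$ be its spectral projection for $[0,1]$, and let $P_a$ be the one for $(4^{a-1},4^a]$, where $1\le a\le\lceil\log_4k\rceil$. Put

$$N_a=P_a+2\sum_{a'>a}P_{a'},\qquad L=\sum_aP_a\Omega N_a.$$

Then $L+L^\top=2\sum_{a,a'}P_a\Omega P_{a'}=2\Omega$.

Fix $a$, and let $p_i$ and $q_i$ be the $i$th columns of $B^{1/2}P_a$ and $N_a$. Then $B^{1/2}P_a\Omega N_a=\sum_i\omega_ip_iq_i^\top$, and

$$|p_i|^2\le1,\qquad \Big\|\sum_i p_ip_i^\top\Big\|\le4^a,\qquad |q_i|^2\le4^{2-a},\qquad\Big\|\sum_i q_iq_i^\top\Big\|\le4.$$

The third bound uses $N_a^2\preceq4^{2-a}B$ for $a\ge1$ and $N_0^2\preceq 4I$. Thus (F2) applies to the matrices $p_iq_i^\top$ with $v=16$. The ranges of the $P_a$ are orthogonal, so

$$\mathrm E\|B^{1/2}L\|^2\le\sum_a\mathrm E\|B^{1/2}P_a\Omega N_a\|^2\le C\log^2(k+1). \tag{6}$$

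*Part 1.* Fix $\Omega$ and $j$. Sums below run over $J_j$, with zero rows omitted. Define

$$\kappa_u=\frac{e_u^\top\Omega e_u}{|e_u|^2},\qquad \ell_u=L^\top e_u-\kappa_ue_u,\qquad K_j=\frac1M\sum_u|\kappa_u||e_u|,$$

and let $\alpha(z)=M^{-1}\sum_us_u(e_u\cdot z)\ell_u$. Since $\ell_u\cdot e_u=0$, we have $\operatorname{div}\alpha=0$. Moreover,

$$\|R_j-Z\cdot\alpha(Z)\|_2\le K_j,\qquad |\alpha|\le\sqrt m\,\|B^{1/2}L\|+K_j. \tag{7}$$

For the second inequality, note that a vector $s\in[-1,1]^J$ supported on $J_j$ has $|s|\le\sqrt M$, while $\|\Lambda L\|=\sqrt{mM}\,\|B^{1/2}L\|$. By (F1),

$$\mathrm E(Z\cdot\alpha(Z))^2=\mathrm E|\alpha(Z)|^2+\frac1{M^2}\sum_{u,v}\mathrm E\big[s_u'(e_u\cdot Z)s_v'(e_v\cdot Z)\big](\ell_u\cdot e_v)(\ell_v\cdot e_u). \tag{8}$$

Pairs of parallel rows contribute zero. For any other pair, put

$$r_{uv}=e_v-\frac{e_u\cdot e_v}{|e_u|^2}e_u,\qquad a_{uv}=|e_u||r_{uv}|.$$

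Here $a_{uv}=a_{vu}$ is the area of the parallelogram spanned by the two rows. The density of $(e_u\cdot Z,e_v\cdot Z)$ is at most $1/(2\pi a_{uv})$. Each $s_u'$ is nonnegative with integral at most 2. Hence

$$0\le\mathrm E\big[s_u'(e_u\cdot Z)s_v'(e_v\cdot Z)\big]\le\frac2{\pi a_{uv}}.$$

Because this factor is nonnegative, we need only an upper bound on the product beside it. We have $(\ell_u\cdot e_v)(\ell_v\cdot e_u)\le b_{uv}^2$, where

$$b_{uv}=\tfrac12(\ell_u\cdot e_v+\ell_v\cdot e_u)=\tfrac12\big(e_u^\top\Omega r_{uv}+e_v^\top\Omega r_{vu}\big).$$

The last equality uses $L+L^\top=2\Omega$. The final term of (8) is therefore at most

$$\Theta_j=\frac{2}{\pi M^2}\sum_{u,v:\,a_{uv}>0}\frac{b_{uv}^2}{a_{uv}}.$$

Together with (7), this gives

$$\|R_j\|_2\le\varrho_j(\Omega):=\sqrt m\,\|B^{1/2}L\|+2K_j+\Theta_j^{1/2}.$$

Each $\varrho_j$ is a seminorm in $\Omega$ and does not depend on the functions $s_u$. Part 1 holds with $\varrho=(\sum_j\varrho_j^2)^{1/2}$.

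*Part 2.* We have $\mathrm E\kappa_u^2|e_u|^2\le\sum_ie_{ui}^4/|e_u|^2\le1$, so $\|K_j\|_2\le1$.

Nonzero entries of $e_u$ have modulus at least $1/2$. Hence $|e_u\cdot e_v|\le\sum_i|e_{ui}|\le2|e_u|^2$, and every entry of $r_{uv}$ has modulus at most 3. It follows that

$$\mathrm E(e_u^\top\Omega r_{uv})^2\le\sum_ie_{ui}^2r_{uv,i}^2\le3\sum_i|e_{ui}||r_{uv,i}|\le3a_{uv}.$$

Thus $\mathrm Eb_{uv}^2\le3a_{uv}$ and $\mathrm E\Theta_j\le6/\pi$. With (6), we get $\mathrm E\varrho_j^2\le Cm\log^2(k+1)$. Summing over $j$ proves part 2. □

*Step 3: Two replacements.*

**Lemma 2.**
Let $w_t=b_t+\beta\sqrt{1-t}\,Z$ for $0\le t\le1$, where $\beta\ge1$ and $b_t$ is $L^2$-continuous in $\mathbb R^k$. Let $\Omega$ be a bounded random diagonal matrix, with $((b_t),\Omega)$ independent of $Z$. Suppose that

$$\frac d{dt}\mathrm EH(w_t)=\frac12\mathrm E\operatorname{tr}\big(\Omega\nabla^2H(w_t)\big),\qquad 0<t<1, \tag{9}$$

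for all smooth $H$ with bounded first and second derivatives. Then $\Delta(\Lambda w_0,\Lambda w_1)\le\|\varrho(\Omega)\|_2$.

*Proof.* Fix $\Phi\in\mathcal C$ and $f\in C_c^\infty(\mathbb R^m)$, and let $H(w)=f(\Phi(\Lambda w))$. Integrate by parts in $Z$ and use $L+L^\top=2\Omega$. The right side of (9) becomes

$$\frac{\mathrm E[\nabla H(w_t)\cdot LZ]}{2\beta\sqrt{1-t}}=\frac{\mathrm E[\nabla f(\Phi(\Lambda w_t))\cdot R]}{2\beta\sqrt{1-t}}.$$

Here $R$ is the vector of Lemma 1 for $s_u(x)=\phi_u'(e_u\cdot b_t+\beta\sqrt{1-t}\,x)$. These functions are nondecreasing because $\phi_u$ is convex. Applying part 1 conditionally on $(b_t,\Omega)$ gives $\|R\|_2\le\|\varrho(\Omega)\|_2$. Now use (F3) and $\int_0^1dt/(2\sqrt{1-t})=1$. □

Write $\Gamma_k=\sum_{i\le k}Z_i\eta_i$.

**Lemma 3.**

1. For fixed admissible $\eta_1,\dots,\eta_k$,
$$\Delta\Big(\sum_{i\le k}\varepsilon_i\eta_i+\Gamma_k,\ \sqrt2\,\Gamma_k\Big)\le Cm\log(k+1).$$

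2. Let $\eta_1,\eta_2,\dots$ be i.i.d. admissible vectors, and let $\widetilde G\sim\mathcal N(0,\mathrm E\eta_1\eta_1^\top)$ be independent of them. Write $\Delta_\eta$ for $\Delta$ conditionally on these vectors. Then
$$\big\|\Delta_\eta(\Gamma_k,\sqrt k\,\widetilde G)\big\|_2\le Cm\log(k+1).$$

*Proof. Part 1.* Let $\zeta_i=\varepsilon_i+Z_i'$, and let $p$ be the standard normal density. For a smooth function $\chi$ with bounded derivative,

$$\mathrm E[\zeta_i\chi(\zeta_i)]=\mathrm E\chi'(\zeta_i)+\frac12\int_{-1}^1\mathrm E\chi'(x+Z_i')\,dx=\mathrm E[\tau(\zeta_i)\chi'(\zeta_i)],$$

where

$$\tau(x)=1+\frac{\int_{x-1}^{x+1}p(z)\,dz}{p(x-1)+p(x+1)}.$$

On $[x-1,x+1]$, the density $p$ is at most $\sqrt e$ times its larger endpoint value. So $1\le\tau\le1+2\sqrt e$. Taking $\chi(x)=x$ gives $\mathrm E\tau(\zeta_i)=2$.

This identity and Gaussian integration by parts show that $w_t=\sqrt t\,\zeta+\sqrt{2(1-t)}\,Z$ satisfies (9) with $\omega_i=\tau(\zeta_i)-2$. These variables are independent, centred and bounded by 3. Lemmas 1 and 2 give the claim.

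*Part 2.* Condition on $\eta_1,\dots,\eta_{2k}$ and take them as the columns of $\Lambda$. Fix signs $\varepsilon_1,\dots,\varepsilon_k$, and set $\omega_i=\varepsilon_i$ and $\omega_{k+i}=-\varepsilon_i$. The Gaussian vector

$$w_t=\sqrt t\,(I+\Omega)^{1/2}Z'+\sqrt{1-t}\,Z$$

has covariance $I+t\Omega$, so it satisfies (9). By Lemma 2,

$$\Delta_\eta\Big(\sum_{i\le2k}\sqrt{1+\omega_i}\,Z_i\eta_i,\ \Gamma_{2k}\Big)\le\varrho(\Omega). \tag{10}$$

Now let the signs be random. Then $\Omega$ is a sum of two diagonal matrices, each with independent centred entries. Since $\varrho$ is a seminorm, Lemma 1 gives $\|\varrho(\Omega)\|_2\le Cm\log(k+1)$.

Exchange $\eta_i$ and $\eta_{k+i}$ whenever $\varepsilon_i=-1$. This preserves both the law of the sequence and the conditional law of $\Gamma_{2k}$. Hence (10) implies

$$\big\|\Delta_\eta(\sqrt2\,\Gamma_k,\Gamma_{2k})\big\|_2\le Cm\log(k+1).$$

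As $l\to\infty$, the conditional covariance of $2^{-l/2}\Gamma_{2^lk}$ converges almost surely to that of $\sqrt k\,\widetilde G$. By (3) and the triangle inequality,

$$\big\|\Delta_\eta(\Gamma_k,\sqrt k\,\widetilde G)\big\|_2\le Cm\sum_{l\ge0}2^{-(l+1)/2}\log(2^lk+1)\le Cm\log(k+1).\qquad\square$$

*Step 4: Doubling.*

We first bound

$$\delta_k=\Delta\big(S_k+\sqrt{k/2}\,G,\ \sqrt{3k/2}\,G\big).$$

Put $\eta_i=(\xi_i-\xi_{k+i})/2$ for $i\le k$. These vectors are i.i.d., centred and admissible, with half the covariance of $G$. Selecting one member of each pair $(\xi_i,\xi_{k+i})$ at random shows that

$$S_k\overset{\mathrm d}=\tfrac12S_{2k}+\sum_{i\le k}\varepsilon_i\eta_i.$$

Conditionally on $\xi_1,\dots,\xi_{2k}$, consider the four vectors

$$\sum_i\varepsilon_i\eta_i+\sqrt{k/2}\,G,\qquad\sum_i\varepsilon_i\eta_i+\Gamma_k,\qquad\sqrt2\,\Gamma_k,\qquad\sqrt k\,G.$$

Apply parts 2, 1 and 2 of Lemma 3, in that order. The conditional distance between consecutive vectors has $L^2$ norm at most $Cm\log(k+1)$. By (4), with $Y_0=S_{2k}/2$,

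$$\Delta\big(S_k+\sqrt{k/2}\,G,\ \tfrac12S_{2k}+\sqrt k\,G\big)\le Cm\log(k+1).$$

The second argument has the law of $\frac12(S_{2k}+\sqrt k\,G)+\sqrt{3k/4}\,G'$. By (3) and (4), it is within $\delta_{2k}/2$ of

$$\tfrac12\sqrt{3k}\,G+\sqrt{3k/4}\,G'\overset{\mathrm d}=\sqrt{3k/2}\,G.$$

Thus $\delta_k\le Cm\log(k+1)+\delta_{2k}/2$. By (3) we also have $\delta_k\le C\sqrt{mk}$, so $2^{-l}\delta_{2^lk}\to0$. Iterating gives

$$\delta_k\le Cm\log(k+1).$$

Finally, let $n\ge2$ and $k=\lfloor n/2\rfloor$. Replace the first $n-k$ summands of $S_n$ by $\sqrt{n-k}\,G$. Since $n-k\ge k/2$, the remaining $k$ summands can then be replaced at cost at most $\delta_k$. Hence

$$\Delta(S_n,\sqrt n\,G)\le\Delta(S_{n-k},\sqrt{n-k}\,G)+Cm\log(n+1).$$

After $\lceil\log_2n\rceil$ such steps we reach $\Delta(S_1,G)\le2\sqrt m$. This proves (5). □

### Proof. Theorem 1

*Upper bound.* Let $I$ be the disjoint union of $m$ copies of $S^{d-1}\cup\{*\}$. On the $j$th copy, let $\mu_j$ be one half of the uniform measure plus mass $1/2$ at $*$. On the sphere, take $h_u=h_{y_j,u}$ and $\varphi_u(z)=|z|$. At $*$, take $h_*=\mathbb 1_{\{y_j\}}$ and $\varphi_*(z)=-z$. By (2), $D_{IRW}(y_j;Q)=1-2\Psi_j(Q)$, and Theorem 2 applies.

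*Lower bound.* We use the usual lattice argument, as in [19]. A normal variable with variance at least $1/2$ has, modulo 1, a density bounded by an absolute constant. Its mean square distance from $\mathbb Z$ is therefore bounded below by a positive absolute constant.

Let $F$ put mass $1/2$ on each of $y\pm e$, where $|e|=1$. Then $nD_{IRW}(y;F_n)$ is an integer, while $nD_{IRW}(y;F_n^*)$ has the law of $n-\sqrt n\,|Z_1|$. The bound follows. □

The same argument shows that the factor $m$ is needed in Theorem 2. Let $m\ge2$ be a power of two and let $n\ge m$. Let $F$ be uniform on $m$ points, at which $(h_1,\dots,h_m)$ runs through the rows of a Hadamard matrix. Take $\mu_j$ to be the point mass at $j$ and $\varphi_j(z)=z$. Then $n|\Psi(F_n)-\Psi(F_n^*)|$ is $\sqrt m$ times the distance between the $m$ integer cell counts and their Gaussian counterparts. Each of the latter has variance at least $1/2$, so $W_2\ge cm/n$.

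### Proof. Corollary 1

By (2),

$$T_n^*=\mathbb G\{y\}-\int\big(|\sqrt n\,g(u)+G(u)|-|\sqrt n\,g(u)|\big)\,du.$$

The integrand is bounded in modulus by $|G(u)|$, so $T_n^*\to T_\infty$ in $L^2$ by dominated convergence. Theorem 1 gives $W_2(T_n,T_n^*)\to0$. If $A$ is null or $F\{y\}=1$, then $T_\infty$ is clearly normal.

Conversely, suppose that $T_\infty$ is normal. Write $-T_\infty=Y+\int_A|G|\,du$, where $Y$ is linear in $\mathbb G$. For measurable $w:A\to[-1,1]$, put $Y_w=\int_AwG\,du$. Then $-T_\infty\ge Y+Y_w$.

If one normal variable dominates another, comparing both tails shows that their variances are equal. Thus $Y$, $Y+Y_w$ and $Y-Y_w$ have the same variance, and the parallelogram law gives $\operatorname{Var}Y_w=0$. So the covariance operator of $G$ on $L^2(A)$ vanishes. Its trace is $(1-F\{y\})\int_Adu$, which proves the claim. □

### Proof. Theorem 3

For almost every $u$, the variable $G(u)$ is standard normal, and $T_n^*=-\int|G(u)|\,du$. Let $K(u,v)=\mathrm E\,G(u)G(v)$, and let $\mathcal K_r$ be the operator on $L^2(du)$ with kernel $K^r$.

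We use the following form of Schur's inequality: multiplying a positive semidefinite kernel pointwise by a correlation kernel does not increase its operator norm. To see this, write the correlation kernel as $\mathrm E\,Y(u)Y(v)$ and apply the original quadratic form to $fY$.

We have $\mathcal K_1=\mathcal T^*\mathcal T$, where $\mathcal T:L^2(du)\to L^2(F)$ has kernel $h_{y,u}(x)$. The kernel of $\mathcal T\mathcal T^*$ is

$$\int\operatorname{sgn}(U\cdot u)\operatorname{sgn}(U'\cdot u)\,du=\frac2\pi\arcsin(U\cdot U').$$

This is a convex combination of odd powers of $U\cdot U'$, and the kernel $U\cdot U'$ has operator norm $\|V\|$. Two applications of Schur's inequality give

$$\|\mathcal K_r\|\le\|\mathcal K_1\|\le\|V\|\qquad(r\ge1). \tag{11}$$

For an independent copy $U'$ of $U$, we have $\mathrm E(U\cdot U')^2=\operatorname{tr}V^2$. Since $\mathcal T^*\mathcal T$ and $\mathcal T\mathcal T^*$ have the same Hilbert–Schmidt norm,

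$$\frac4{\pi^2}\operatorname{tr}V^2\le\iint K^2\le\operatorname{tr}V^2. \tag{12}$$

Expand $|x|=\sum_qc_q\mathrm{He}_q(x)$ in Hermite polynomials. The odd coefficients vanish, $c_0=\sqrt{2/\pi}$, $2c_2^2=1/\pi$ and $\sum_qq!c_q^2=1$. Hence

$$\sigma^2=\sum_{q\ge2}q!c_q^2\iint K^q, \tag{13}$$

and (12) gives the stated bounds on $\sigma^2$.

The $q$th Wiener chaos of $\int|G|\,du$ has kernel $f_q=c_q\int h_{y,u}^{\otimes q}\,du$. For $1\le r<q$, its contractions satisfy, by (11) and (12),

$$\|f_q\otimes_rf_q\|^2=c_q^4\operatorname{tr}\big((\mathcal K_r\mathcal K_{q-r})^2\big)\le c_q^4\|V\|^2\operatorname{tr}V^2=o(\sigma^4).$$

The chaoses of order above $N$ carry at most a fraction $\pi\sum_{q>N}q!c_q^2$ of the variance, uniformly in $n$.

By [12, Theorem 6.3.1], a sequence of centred chaos expansions is asymptotically normal if the variance of each chaos converges, all these contractions tend to zero, and the variance tails are uniformly small. The limiting variance is the sum of the limiting chaos variances. After division by $\sigma$, every subsequence has a further subsequence satisfying these conditions. Therefore

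$$(T_n^*+\sqrt{2/\pi})/\sigma\xrightarrow{\mathrm d}\mathcal N(0,1).$$

Theorem 1 and the growth condition give $W_2(T_n,T_n^*)=o(\sigma)$, which proves the theorem.

In Example 1, $K(u,v)=\frac2\pi\arcsin(u\cdot v)$. Thus $\iint K^2\sim4/(\pi^2d)$ and $\iint K^4=O(d^{-2})$, and (13) gives $\sigma^2\sim4/(\pi^3d)$. □

## References

[1] Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edition. Birkhäuser.

[2] Bastian, P., Dette, H., Koletzko, L., and Möllenhoff, K. (2023). Comparing regression curves: an $L^1$-point of view. arXiv:2302.01121.

[3] Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49(4):1864–1903.

[4] Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

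[5] Clémençon, S., Mozharovskyi, P., and Staerman, G. (2023). Affine invariant integrated rank-weighted statistical depth: properties and finite sample analysis. *Electronic Journal of Statistics*, 17(2):3854–3892.

[6] Cuevas, A. and Fraiman, R. (2009). On depth measures and dual statistics. A methodology for dealing with general data. *Journal of Multivariate Analysis*, 100(4):753–766.

[7] Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*, 48(5):2494–2524.

[8] Giessing, A. and Fan, J. (2020). Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.

[9] Ledoux, M., Nourdin, I., and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 25:256–306.

[10] Ling, Z. (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

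[11] Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

[12] Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

[13] Ramsay, K., Durocher, S., and Leblanc, A. (2019). Integrated rank-weighted depth. *Journal of Multivariate Analysis*, 173:51–69.

[14] Ramsay, K., Jagannath, A., and Chenouri, S. (2022). Differentially private multivariate medians. arXiv:2210.06459.

[15] Rio, E. (1994). Local invariance principles and their application to density estimation. *Probability Theory and Related Fields*, 98:21–45.

[16] Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45(3):802–817.

[17] Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis*, 164(1):60–72.

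[18] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434.

[19] Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170:821–845.
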